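\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{condB}{Condition B}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Proxy-Based Identification and Estimation without Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Ghassami, Shpitser and Ogburn use three proxies per latent variable to identify the full-data law and, when the latent variables have finite support, to construct observed-data influence functions. We give a short, self-contained proof of their influence function theorem and of the identification on which it rests. An induction on moments replaces the usual tensor or spectral decomposition. The same induction identifies continuous latent variables whenever an observed-data bridge equation is solvable. Their identification theorem covers continuous latent variables with no such condition, and we show by a counterexample that it is false in that generality.
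\end{abstract}

\section{Introduction}

Many quantities studied in the health and social sciences are recorded only through imperfect measurements, or proxies. When three proxies are independent given the variable they measure, their joint law can determine how each is related to that variable. One can then hope to estimate functionals of a law that is never observed.

For finitely many latent states, the standard identification proofs use the uniqueness of three-way array decompositions \citep{kruskal,allman} or diagonalize a ratio of observed matrices \citep{hu}. \citet{hs} diagonalize an integral operator to treat continuous states. Influence functions were developed by \citet{zhou} for a binary hidden treatment and by \citet{egami} for categorical labels. \citet{guo}, henceforth GGSO, allow several latent variables and continuous proxies. They state two principal results. Their Theorem~1 asserts that the full-data law is identified, and its proof defers to \citet{hs}. Their Theorem~8, which contains their Theorem~5, builds on this identification to turn a full-data influence function into an observed-data one when the latent support is finite.

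A neighboring literature works with bridge functions, which are functions of one proxy whose conditional mean imitates that of another variable \citep{miao}. \citet{mazaheri} iterate such imitations to compute the moments of a treatment effect across finitely many latent classes. Products of observable operators play a similar role for hidden Markov models \citep{jaeger}. The recursion of \citet{mazaheri} is the closest precedent for our argument.

Our observation is that this recursion, run with test functions of all three proxies, yields the whole joint law at once. We name each latent state by the distribution it gives to the third proxy, and compute every mixed moment of that name and the data. There is no need to count latent states, diagonalize, separate eigenvalues, normalize eigenvectors, or solve for the remaining factors. This is the main simplification. The influence function theorem then takes one paragraph, a compressed form of the orthogonality argument of \citet{zhou} and GGSO.

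We prove Theorem~8 of GGSO at full strength, and their Theorem~1 for finite latent support with no added hypothesis. For continuous latent variables we prove their Theorem~1 only with an added bridge condition, and with labels read from conditional laws. \emph{It cannot be proved as stated:} we exhibit a family of laws that satisfy all of its assumptions, share an observed-data law, and are not relabelings of one another.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:id} treats identification, and Section~\ref{sec:if} treats influence functions. The proof for finite latent support consists of Sections~\ref{sec:id1} and~\ref{sec:if1} with Appendices~\ref{app:weights} and~\ref{app:moments}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

Let $H=(H_1,\dots,H_m)$ be latent. Each $H_j$ has its own observed proxies $W_{1j},W_{2j},W_{3j}$, and $X$ collects the other observed variables. Write $W_k=(W_{k1},\dots,W_{km})$, $W=(W_1,W_2,W_3)$ and $O=(X,W)$. The \emph{full-data law} is that of $(H,O)$, and the \emph{observed-data law} is that of $O$. We abbreviate
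\[
I_h=\mathbb{I}\{H=h\},\qquad \E_k[\,\cdot\,]=\E[\,\cdot\mid H,X,W_k].
\]
Sums over $h$ run over the support of $H$ given $X$. Statements about conditional laws hold up to null sets.

\begin{definition}[Identification]
A full-data law $P$ is identified in a model if no other law of the model has the same observed-data law.
\end{definition}

\subsection{Scores and Influence Functions}

\begin{definition}[Influence function]
A mean-zero function $D$ of the full data is a full-data influence function for $\psi$ if $\frac{d}{d\epsilon}\psi(p_\epsilon)|_{\epsilon=0}=\E[Ds]$ along each regular parametric submodel, where $s=\partial_\epsilon\log p_\epsilon|_{\epsilon=0}$. Observed-data influence functions are defined likewise, with $O$ in place of $(H,O)$.
\end{definition}

We keep the standing convention of GGSO (Section~2.4) that every regular observed-data submodel is the marginal of a regular full-data submodel. If the latter has score $s$, the former has score $\E[s\mid O]$. Scores, and the terms from which influence functions are built, are understood to be square-integrable.

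\section{Identification}\label{sec:id}

\subsection{Identification of the Full-Data Law}\label{sec:id1}

The following are the assumptions of GGSO, with their numbering. They are imposed for every $j$ and every value $x$ of $X$.

\begin{assumption}\label{a1}
The density of $(H,O)$ is bounded. Each variable has finite support, or is continuous with a Euclidean space as its support.
\end{assumption}

\begin{assumption}\label{a2}
Given $(H_j,X)$, the proxies $W_{1j},W_{2j},W_{3j}$ are mutually independent.
\end{assumption}

\begin{assumption}\label{a3}
Given $(H_j,X)$, this triple is independent of the other latent variables and their proxies.
\end{assumption}

\begin{assumption}\label{a4}
Given $X$, the variable $H_j$ is independent of the other latent variables.
\end{assumption}

\begin{assumption}\label{a5}
For $k=1,2$, the proxy $W_{kj}$ is complete: given $X=x$, a square-integrable $u(H_j)$ with $\E[u(H_j)\mid W_{kj},x]=0$ vanishes almost surely.
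\end{assumption}

\begin{assumption}\label{a6}
Distinct values $h_j$ give distinct laws $p(W_{3j}\mid h_j,x)$.
\end{assumption}

\begin{assumption}\label{a7}
A known functional $M$ sends the function $w\mapsto p(h,x,w)$ to $h$.
\end{assumption}

By the chain rule, Assumptions~\ref{a2}--\ref{a4} say that
\begin{equation}\label{eq:factor}
p(h,x,w)=p(x)\prod_{j=1}^m\Big\{p(h_j\mid x)\prod_{k=1}^3p(w_{kj}\mid h_j,x)\Big\}.
\end{equation}
GGSO introduce the following weights for estimation. We use them for identification as well.

\begin{proposition}\label{prop:weights}
If $H_j$ has finite support and $W_{kj}$ is complete, then for each state $h_j$ there is a function $\omega_{kj,h_j}(W_{kj},X)$, bounded for fixed $X$, with $\E[\omega_{kj,h_j}\mid H_j,X]=\mathbb{I}\{H_j=h_j\}$.
\end{proposition}

Appendix~\ref{app:weights} gives the proof. Our induction uses the weights only through one property of the observed-data law.

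\begin{condB}
For each $j$ and $x$ there are bounded functions $r_1,r_2,\dots$, whose integrals determine any probability law on the sample space of $W_{3j}$, such that for each $i$ the bridge equation
\begin{equation}\label{eq:bridge}
\E[\tilde g(W_{2j})\mid W_{1j},x]=\E[g(W_{2j})\,r_i(W_{3j})\mid W_{1j},x]
\end{equation}
has a solution $\tilde g\in L^2$ for a dense set of $g\in L^2$. Here $L^2$ refers to the law of $W_{2j}$ given $x$.
\end{condB}

When $H$ has finite support, Condition~B follows from Assumptions~\ref{a2} and~\ref{a5}. Take for the $r_i$ the indicators of orthants with rational corners (of points, if $W_{3j}$ is discrete), and put
\[
\tilde g=\sum_{h_j}\E[g(W_{2j})r_i(W_{3j})\mid h_j,x]\;\omega_{2j,h_j}.
\]
Then $\tilde g$ and $gr_i$ have the same mean given $(H_j,x)$, and hence given $(W_{1j},x)$.

\begin{lemma}\label{lem:moments}
Let $P$ and $Q$ satisfy Assumptions~\ref{a1}--\ref{a6} and share an observed-data law that satisfies Condition~B. For almost every $x$ there is a bijection $\sigma_x$, between latent sets of probability one, such that replacing $H$ by $\sigma_x(H)$ carries $P(\cdot\mid x)$ to $Q(\cdot\mid x)$.
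\end{lemma}

The proof is in Appendix~\ref{app:moments}. Its one idea is that, by completeness, replacing $g$ by $\tilde g$ multiplies $\E[g\mid H_j,x]$ by $\E[r_i\mid H_j,x]$. The replacement depends only on the observed-data law, and it can be repeated.

\begin{thm}\label{thm:id}
In the model defined by Assumptions~\ref{a1}--\ref{a7}, the law $P$ is identified in each of two cases:
\begin{enumerate}
\item[(a)] $H$ has finite support under $P$;
\item[(b)] Condition~B holds, and $M$ depends only on the normalized density $p(\cdot\mid h,x)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $Q$ be a law of the model with the same observed-data law. Lemma~\ref{lem:moments} applies in both cases and gives $p(\cdot\mid h,x)=q(\cdot\mid\sigma_x(h),x)$. In case~(a), $\sigma_x$ matches atoms of equal mass, so also $p(h,x,\cdot)=q(\sigma_x(h),x,\cdot)$. In either case, applying $M$ gives $h=\sigma_x(h)$. Hence $P=Q$.
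\end{proof}

\subsection{Continuous Latent Variables}\label{sec:id2}

In case~(b) labels are read from conditional laws, as in \citet{hs}, because relabeling a continuous variable changes its joint density by a Jacobian. We give two settings in which Condition~B holds, suppressing $j$ and $x$.

\begin{example}
The spectral method works with operators of the form $\E[f(W_1)\mid W_2]\mapsto\E[f(W_1)r_i(W_3)\mid W_2]$. If these extend to bounded operators $N_i$ on $L^2$, then $\tilde g=N_i^*g$ solves~\eqref{eq:bridge} for every $g$. Indeed, $\E[f\tilde g]=\langle N_i\E[f\mid W_2],g\rangle=\E[fgr_i]$ for all bounded $f(W_1)$.
\end{example}

\begin{example}
Let $W_2=H+\varepsilon_2$ and $W_3=H+\varepsilon_3$, where the errors are independent of $H$ and have characteristic functions $\chi_2,\chi_3$, and $\chi_2$ has no zeros. For $g(w)=e^{\mathrm{i}\xi\cdot w}$ and $r(w)=e^{\mathrm{i}\tau\cdot w}$, a solution is
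\[
\tilde g(w)=\frac{\chi_2(\xi)\chi_3(\tau)}{\chi_2(\xi+\tau)}\,e^{\mathrm{i}(\xi+\tau)\cdot w}.
\]
Trigonometric polynomials are dense in $L^2$, so Condition~B holds with the sines and cosines of rational frequency as the $r_i$.
\end{example}

Condition~B cannot simply be dropped.

\begin{thm}\label{thm:counter}
There are laws $P_\theta$, $0<\theta<\frac12$, with one continuous latent variable and no $X$, that satisfy Assumptions~\ref{a1}--\ref{a7} with a common $M$ and have the same observed-data law. No two are related by a relabeling of $H$. Moreover, $M$ depends only on $p(\cdot\mid h)$, and Assumption~\ref{a5} holds for all integrable $u$.
\end{thm}

The construction is in Appendix~\ref{app:counter}. It shows that Lemma~1 and Theorems~1 and~2 of GGSO need a further hypothesis when $H$ is continuous. The original hypotheses of \citet{hs} differ from those above, and we make no claim about them.

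\section{Influence Functions}\label{sec:if}

\subsection{Construction}\label{sec:if1}

From now on Assumptions~\ref{a1}--\ref{a7} hold and, as in the construction of GGSO, $H$ has finite support. By Theorem~\ref{thm:id}(a), any functional $\psi$ of the full-data law is a functional of the observed-data law. The next statement is their Theorem~8. The case $\phi_1=0$ is their Theorem~5.

\begin{thm}\label{thm:if}
Let $\phi-\psi$ be a full-data influence function, where $\phi=\phi_1(H,X,W_3)+\phi_2(H,X)$ and $\E[\phi_1\mid H,X]=0$. Let the weights $\lambda_h(W,X)$ and $\gamma_h(W_1,W_2,X)$ satisfy
\begin{equation}\label{eq:weights}
\E_k\lambda_h=I_h\quad(k=1,2,3),\qquad \E_3\gamma_h=I_h,\qquad \E_k\gamma_h=c_{k,h}I_h\quad(k=1,2),
\end{equation}
where $c_{k,h}$ may depend on $(W_k,X)$. Put
\begin{equation}\label{eq:if}
\varphi(O)=\sum_h\big\{\gamma_h\,\phi_1(h,X,W_3)+\lambda_h\,\phi_2(h,X)\big\}.
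\end{equation}
Then $\E_1\varphi=\E_2\varphi=\phi_2$ and $\E_3\varphi=\phi$, and $\varphi-\psi$ is an observed-data influence function for $\psi$. Such weights exist whenever every $W_{3j}$ is also complete.
\end{thm}

\begin{proof}
Consider
\[
\Delta=\varphi-\phi=\sum_h\big\{(\gamma_h-I_h)\phi_1(h,X,W_3)+(\lambda_h-I_h)\phi_2(h,X)\big\}.
\]
By~\eqref{eq:weights}, every $\E_k$ annihilates the second term and $\E_3$ annihilates the first. For $k=1,2$, conditional independence shows that $\E_k$ sends the first term to $(c_{k,h}-1)I_h\E[\phi_1\mid H,X]=0$. Thus $\E_k\Delta=0$ for all $k$, which gives the three stated identities. By~\eqref{eq:factor}, any full-data score is a sum $s=s_1+s_2+s_3$ with $s_k$ a function of $(H,X,W_k)$. So $\E\Delta=\E[\Delta s]=0$. Therefore $\E\varphi=\psi$ and
\[
\tfrac{d}{d\epsilon}\psi(p_\epsilon)\big|_{\epsilon=0}=\E[(\phi-\psi)s]=\E[(\varphi-\psi)s]=\E\big[(\varphi-\psi)\,\E[s\mid O]\big].
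\]
For existence, we use the weights of GGSO. Fix $h$, let $\omega_k=\prod_j\omega_{kj,h_j}$, and take
\begin{equation}\label{eq:majority}
\gamma_h=\omega_1\omega_2,\qquad \lambda_h=\omega_1\omega_2+\omega_1\omega_3+\omega_2\omega_3-2\omega_1\omega_2\omega_3.
\end{equation}
By~\eqref{eq:factor}, $\E_k$ replaces each $\omega_l$ with $l\ne k$ by $I_h$. Since $I_h^2=I_h$, this gives~\eqref{eq:weights} with $c_{k,h}=\omega_k$.
\end{proof}

\subsection{Multiple Robustness and Rates}

Let $\hat\phi=\hat\phi_1+\hat\phi_2$ and $\hat\omega_k$ be working versions fitted on an independent sample, and treat them as fixed in expectations. Form $\hat\varphi$ by \eqref{eq:if} and~\eqref{eq:majority}. For each $h$ put $d_k=\E[\hat\omega_k\mid H,X]-I_h$ and $e_h=\E[\hat\phi_1(h,X,W_3)\mid H,X]$. Conditioning on $(H,X)$ replaces $\hat\omega_k$ by $I_h+d_k$ in~\eqref{eq:majority}, so
\begin{equation}\label{eq:bias}
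\begin{aligned}
\E[\hat\varphi-\hat\phi\mid H,X]={}&\sum_h\big\{I_h(d_1+d_2)+d_1d_2\big\}e_h\\
&+\sum_h\big\{(1-2I_h)(d_1d_2+d_1d_3+d_2d_3)-2d_1d_2d_3\big\}\hat\phi_2(h,X).
\end{aligned}
\end{equation}
Measure the errors in $L^2(P)$ by $\delta_k=\sum_h\|d_k\|$ for $k=1,2$, and $\delta_3=\sum_h(\|d_3\|+\|I_he_h\|)$. All three vanish at the true nuisance functions.

\begin{corollary}\label{cor:rates}
(i) If two of the $\delta_k$ vanish and $\E\hat\phi=\psi$, then $\E\hat\varphi=\psi$.

(ii) Suppose that $d_k$, $e_h$ and $\hat\phi_2$ are uniformly bounded and $\|\hat\varphi-\varphi\|=o_p(1)$. If $\E\hat\phi-\psi$ and the products $\delta_k\delta_l$, $k\neq l$, are $o_p(n^{-1/2})$, then the mean over $n$ independent observations satisfies $\sqrt n(\mathbb{P}_n\hat\varphi-\psi)\to\mathcal N(0,\operatorname{Var}\varphi)$ in distribution.
\end{corollary}

Appendix~\ref{app:rates} gives the proof.

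\begin{remark}
The corollary corresponds to Theorems~6, 7, 9 and~10 of GGSO, with errors measured on the weights. It differs in two further respects. We measure the centering of $\hat\phi_1$ conditionally on $(H,X)$. We also control products of errors that belong to different latent variables, which cannot be avoided when $m>1$. To see this, take $\phi_1=0$ and let everything be exact except that $\omega_{11,h_1}$ and $\omega_{22,h_2}$ are multiplied by $1+t$. All error products within a single latent variable vanish, yet \eqref{eq:bias} gives the bias $-t^2\psi$.
\end{remark}

\section{Conclusion}

With finitely many latent states, one set of weights serves both purposes. It solves the bridge equation that identifies the full-data law, and it converts full-data influence functions into observed-data ones. With a continuous latent variable, completeness no longer guarantees a bridge, and identification can fail. We do not know the weakest condition that restores it.

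\appendix

\section{Appendix A}\label{app:weights}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
This is a variant of the Gram matrix construction of GGSO. Condition on $X=x$ and drop the indices $j,k$. Let $b(W)$ be the vector of posterior probabilities $P(H=h\mid W)$, and let $G$ be the matrix whose $h$th column is $\E[b(W)\mid H=h]$. Then $G\operatorname{diag}\{p(h)\}=\E[bb^\top]$. For $v\ne0$, completeness gives
\[
v^\top\E[bb^\top]v=\E\big[\E[v_H\mid W]^2\big]>0.
\]
So $G$ is invertible, and the coordinates of $G^{-1}b(W)$ are the required weights. The formula is measurable in $x$.
\end{proof}

\section{Appendix B}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
By~\eqref{eq:factor} we may relabel each $H_j$ separately. So fix $j$, condition on $X=x$, and drop both from the notation. For $L\in\{P,Q\}$ put
\[
\rho^L(h)=\big(\E_L[r_i(W_3)\mid H=h]\big)_{i\ge1}.
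\]
This map takes values in a fixed product $K$ of compact intervals, and it is injective by Assumption~\ref{a6}. We claim that for every monomial $\mu$ in the coordinates of $K$, all bounded $f,e$, and all $g\in L^2$, the number
\begin{equation}\label{eq:moment}
\E_L\big[f(W_1)\,g(W_2)\,e(W_3)\,\mu(\rho^L(H))\big]
\end{equation}
is the same for $L=P$ and $L=Q$.

For $\mu=1$ this is an observed-data expectation. Suppose the claim holds for $\mu$. Fix $i$, and let $g,\tilde g$ satisfy~\eqref{eq:bridge}. Under either law, Assumption~\ref{a2} shows that $u(H)=\E_L[\tilde g-gr_i\mid H]$ satisfies $\E_L[u(H)\mid W_1]=\E[\tilde g-gr_i\mid W_1]=0$. Completeness gives $u=0$, that is,
\[
\E_L[\tilde g\mid H]=\rho_i^L(H)\,\E_L[g\mid H].
\]
Conditioning on $H$, we obtain
\[
\E_L\big[f\,g\,e\;\rho^L_i\,\mu(\rho^L)\big]=\E_L\big[f\,\tilde g\,e\;\mu(\rho^L)\big].
\]
The right side does not depend on $L$, by the induction hypothesis. The left side is continuous in $g\in L^2$, so it is independent of $L$ for every $g$, by density. This proves the claim.

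Polynomials are dense in $C(K)$ by the Stone--Weierstrass theorem. Taking indicators for $f,g,e$ in~\eqref{eq:moment}, we conclude that $(\rho^L(H),W_1,W_2,W_3)$ has the same law for $L=P$ and $L=Q$. The required relabeling is $\sigma=(\rho^Q)^{-1}\circ\rho^P$.

For continuous $H$, recall that an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse \citep[Corollary~15.2]{kechris}. Both images have probability one under the common law of $\rho^L(H)$, so $\sigma$ is a Borel bijection between sets of probability one.
\end{proof}

\section{Appendix C}\label{app:counter}

We place a latent variable on the lattice $\theta+\Z$ and measure it through band-limited kernels, which hide $\theta$. A similar shift of lattice gives the discrete laws with lognormal moments in \citet{leipnik}. In this appendix a hat denotes the Fourier transform, $\hat F(\xi)=\int F(z)e^{-\mathrm{i}\xi z}\,dz$.

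\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\emph{A lattice model.} Let $\beta$ be smooth, even, positive on $(-\pi/2,\pi/2)$ and zero elsewhere. Then $\kappa=\hat\beta^{\,2}$ is an even, nonnegative Schwartz function. It is analytic, hence positive almost everywhere. Its transform $\hat\kappa=2\pi\,\beta*\beta$ is positive on $(-\pi,\pi)$ and zero elsewhere. Put
\[
a(t)=(1+\max\{-t,0\})^{-4},\qquad A(z)=\int a(t)\kappa(t-z)\,dt.
\]
The ratio $a(t)/a(z)$ lies between $(1+|t-z|)^{-4}$ and $(1+|t-z|)^4$. Hence $A/a$ lies between two positive constants, and $a(t)\kappa(t-z)\le Ca(z)$.

Let $(Z,T,S,Y)\in(\theta+\Z)\times\R\times\R\times\{0,1\}$ have density proportional to
\begin{equation}\label{eq:lattice}
a(t)\kappa(t-z)\cdot a(-s)\kappa(s-z)\cdot z^{2y}.
\end{equation}
Since $a(z)a(-z)=(1+|z|)^{-4}$, this function is bounded, and the mass $A(z)A(-z)(1+z^2)$ that it gives to $z$ is summable. The variables $T,S,Y$ are independent given $Z$.

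\emph{The law of $(T,S,Y)$ does not depend on $\theta$.} For fixed $t,s,y$, the function $F(z)=\kappa(t-z)\kappa(s-z)z^{2y}$ is Schwartz, and $\hat F$ vanishes outside $(-2\pi,2\pi)$. Poisson summation gives
\[
\sum_{n\in\Z}F(n+\theta)=\sum_{l\in\Z}\hat F(2\pi l)e^{2\pi\mathrm{i}l\theta}=\hat F(0).
\]
So the sum of~\eqref{eq:lattice} over $z$ does not depend on $\theta$, and neither does the normalizing constant.

\emph{Both $T$ and $S$ are complete for $Z$.} Let $u(Z)$ be integrable with $\E[u(Z)\mid T]=0$. Put $c_n=u(z)A(-z)(1+z^2)$ at $z=n+\theta$. Integrability says that $\sum_n|c_n|a(n+\theta)<\infty$. Thus $c_n$ grows at most polynomially, and $c_n\to0$ as $n\to+\infty$. The hypothesis says that $\sum_nc_n\kappa(t-\theta-n)=0$ for almost every $t$. Taking Fourier transforms of tempered distributions gives
\[
\hat\kappa(\xi)\sum_nc_ne^{-\mathrm{i}n\xi}=0.
\]
The periodic distribution $\sum_nc_ne^{-\mathrm{i}n\xi}$ therefore vanishes on $(-\pi,\pi)$, so on $\R/2\pi\Z$ it is supported at the point $\pi$. A distribution supported at one point is a finite combination of derivatives of the point mass there \citep[Theorem~6.25]{rudin}. Hence $(-1)^nc_n$ is a polynomial in $n$. It tends to zero at $+\infty$, so it is zero, and $u=0$. The argument for $S$ is the same, with $A(z)$ and $A(-z)$ exchanged and $n\to-\infty$.

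\emph{A continuous latent variable.} Independently of $(Z,T,S,Y)$, draw $U$ uniform on $[0,1)$, a variable $V$ that is Bernoulli$(U)$ given $U$, and standard normal variables $\varepsilon_1,\varepsilon_2$ independent of each other and of $(U,V)$. Let $P_\theta$ be the law of
\[
H=\lfloor Z\rfloor+U,\qquad W_1=(T,U+\varepsilon_1),\qquad W_2=(S,U+\varepsilon_2),\qquad W_3=(Y,V).
\]
The observed-data law does not depend on $\theta$. For fixed $\theta$, knowing $H$ is the same as knowing $(Z,U)$. The joint density is bounded, and the supports are $\R$, $\R^2$, $\R^2$ and $\{0,1\}^2$. So Assumptions~\ref{a1} and~\ref{a2} hold, and Assumptions~\ref{a3} and~\ref{a4} are vacuous.

For Assumption~\ref{a5}, let $u(Z,U)$ be integrable with $\E[u\mid W_1]=0$. Multiply by $e^{\mathrm{i}\xi(U+\varepsilon_1)}$ and condition on $T$. This gives $\E[u_\xi(Z)\mid T]=0$, where $u_\xi(z)=\int_0^1u(z,v)e^{\mathrm{i}\xi v}\,dv$. By the previous step $u_\xi(z)=0$ for all $\xi$ and $z$, so $u=0$ almost surely. The same argument applies to $W_2$.

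Given $H$, the odds of $Y=1$ are $Z^2$ and the probability of $V=1$ is $U$. Of the two square roots of $Z^2$, only $Z$ has its fractional part in $(0,\frac12)$. So one rule, not involving $\theta$, recovers $H=\lfloor Z\rfloor+U$ from the conditional law of $W_3$. This proves Assumptions~\ref{a6} and~\ref{a7}.

Finally, the essential infimum of the odds of $Y=1$ given $H$ is $\theta^2$. Relabeling $H$ does not change this number, so no two of the $P_\theta$ are related by a relabeling.
\end{proof}

\section{Appendix D}\label{app:rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Each term of~\eqref{eq:bias} has factors from at least two of the three groups $\{d_1\}$, $\{d_2\}$ and $\{d_3,I_he_h\}$. This proves~(i). Under the bounds in~(ii), the Cauchy--Schwarz inequality gives
\[
|\E\hat\varphi-\E\hat\phi|\le C(\delta_1\delta_2+\delta_1\delta_3+\delta_2\delta_3),
\]
so $\E\hat\varphi-\psi=o_p(n^{-1/2})$. Now write
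\[
\mathbb{P}_n\hat\varphi-\psi=(\mathbb{P}_n-\E)\varphi+(\mathbb{P}_n-\E)(\hat\varphi-\varphi)+(\E\hat\varphi-\psi).
\]
Given the fitting sample, the middle term has mean zero and variance at most $\|\hat\varphi-\varphi\|^2/n$, so it is $o_p(n^{-1/2})$. The central limit theorem applied to the first term proves~(ii).
\end{proof}

\end{document}
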